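Claude

*Autonomous unpublished manuscript*

UDC 519.85

# A Lower Bound on the Number of Price Adjustments in a Computer Network Where Only Link Loads Are Observed

**Abstract.** Utility maximization is considered in a network with $m$ links in which every user has one fixed route. A centre that knows neither the routes nor the utilities posts link prices and observes the total load of each link. Let $M$ bound the gradient of the dual function, let $R$ bound the norm of the optimal prices, let $\varepsilon$ be the accuracy, and put $\Lambda=\ln(MR/\varepsilon)$. It is shown that every such method, deterministic or randomized, whose prices have norm at most $R\sqrt{MR/\varepsilon}$ needs $\Omega(m\Lambda/\ln(m\Lambda))$ rounds in the worst case. This holds for large $m$ and for $\Lambda$ between a constant multiple of $\ln m$ and $e^{m/10}$. The hard networks have strongly concave utilities and a number of users polynomial in $m$ and $\Lambda$. Since cutting-plane methods need $O(m\Lambda)$ rounds, they are optimal in this setting up to the factor $\ln(m\Lambda)$. Bibl. 18.

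**Keywords:** resource allocation, network utility maximization, lower complexity bounds, ellipsoid method, cutting-plane methods, Wishart matrices.

## 1. Introduction

### 1.1. Motivation

In the model of [1], the capacities of a network are shared by means of link prices. Vorontsova, Gasnikov, Dvurechensky, Ivanova and Pasechnyuk [2] analysed four methods of adjusting these prices. For high accuracy they proposed the ellipsoid method, run by a centre that collects the link loads, and obtained the estimate of $O(m^2\Lambda)$ rounds. They also suggested trying other cutting-plane methods. Related price mechanisms were studied in [3], [4].

Standard arguments [5], [6] reduce the estimate to $O(m\Lambda)$. For general convex functions this order is optimal [5], also for randomized methods [7] and, at high accuracy, for smooth functions [8]. However, the hard functions in these works are built from maxima, so that a query sees only a few of their pieces. The dual function of a network is a *sum* of convex functions of one variable, each evaluated at a linear form with coefficients 0 and 1. Every term contributes to every answer, and the general lower bounds do not apply.

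The closest lower bounds known to us are of two kinds. Bounds logarithmic in $1/\varepsilon$ hold already for one resource; see [5], [9]. Bounds of order $m$, up to logarithms, hold for quadratic functions with arbitrary real coefficients [10]. The latter cannot grow with the accuracy, since $m+1$ gradients determine a quadratic function up to a constant. The bounds of [11] for price-directive decomposition concern a fixed relative accuracy. Thus a method with $O(m+\Lambda)$ rounds was not excluded. The structure of a sum is known to help when its terms can be queried separately [12].

We show that the dimension and the accuracy do multiply when only loads are observed. Under the restrictions stated in the abstract, $\Omega(m\Lambda/\ln(m\Lambda))$ rounds are necessary. Hence the estimate of [2] for the ellipsoid method can be improved by a factor of order $m$, and by no more than a factor of order $m\ln(m\Lambda)$.

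The proof uses several known ideas. Nesting hard problems at decreasing scales goes back to [5]. Conditioning a Wishart matrix on adaptive queries is taken from [10]. To write such a matrix in terms of routes, we use the recently proved Komlós conjecture [13], [14], the rounding argument of [15], and a block version of Babai's rounding [16]. We hide each scale behind a random polynomial, in the spirit of secret sharing [17].

### 1.2. Contents

Section 2 describes the problem and the class of methods, and recalls the upper bound $O(m\Lambda)$. Section 3 gives a quadratic problem with Boolean routes that takes $\Omega(m)$ rounds. Section 4 shows how to insert this problem near the minimizer of a function that has already been built. In Section 5 the insertion is repeated $\Omega(\Lambda/\ln(m\Lambda))$ times, which gives the lower bound. The proofs of the lemmas are in the Appendix.

## 2. Problem statement

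A *route* is a nonzero vector in $\{0,1\}^m$. User $k=1,\dots,n$ has a route $c_k$ and a continuous, strongly concave utility $u_k$ on $\mathbb R_+$. Let $C$ be the matrix with columns $c_k$, and let $b>0$ be the vector of capacities. The problem is
$$
\max\Big\{U(x)=\sum_k u_k(x_k):\ x\ge0,\ Cx\le b\Big\}.
$$
Denote its solution by $x^*$. At prices $\lambda\ge0$, user $k$ chooses the rate $x_k(\lambda)$ that attains the maximum in the dual function
$$
\varphi(\lambda)=\langle\lambda,b\rangle+\sum_k\max_{x_k\ge0}\{u_k(x_k)-x_k\langle c_k,\lambda\rangle\},\qquad \nabla\varphi(\lambda)=b-Cx(\lambda).
$$
The class $\mathcal P(m,M,R)$ consists of the problems for which $\|\nabla\varphi\|\le M$ on $\mathbb R^m_+$ and $\varphi$ has a minimizer $\lambda^*$ on $\mathbb R^m_+$ with $\|\lambda^*\|\le R$.

Norms without a subscript are Euclidean or spectral. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $o(\cdot)$ refers to $m\to\infty$.

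### 2.1. Methods that observe link loads

A method knows $m,M,R,\varepsilon$ and $b$. In round $t=1,\dots,N$ it posts prices $\lambda^t$ from the set
$$
\{\lambda\ge0:\ \|\lambda\|\le R\sqrt{MR/\varepsilon}\}. \tag{1}
$$
It receives the exact loads $Cx(\lambda^t)$, and we also give it the value $\varphi(\lambda^t)$. Its decisions are arbitrary measurable functions of the previous answers and of a random seed.

The method may return prices $\hat\lambda$ from (1). It then *succeeds* if $\varphi(\hat\lambda)-\varphi(\lambda^*)\le\varepsilon$. Alternatively, it may return weights $\xi_t\ge0$ with sum 1, from which the users form $\hat x=\sum_t\xi_tx(\lambda^t)$. It then succeeds if
$$
U(x^*)-U(\hat x)\le\varepsilon,\qquad \|[C\hat x-b]_+\|\le\varepsilon/R. \tag{2}
$$
The fast gradient method and the ellipsoid method of [2] are of the second kind. They use prices of norm $O(R)$.

**Proposition 1** (see [5], [6]). *For $\Lambda\ge2$, a deterministic method attains (2) on every problem in $\mathcal P(m,M,R)$ in $O(m\Lambda)$ rounds.*

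The standard argument is recalled in the Appendix.

## 3. Quadratic utility functions

For quadratic utilities, the Hessian of $\varphi$ is a nonnegative combination of matrices $cc^T$, where $c$ is a route. The next lemma says that the corresponding linear systems can be hard to solve.

**Lemma 1.** *For every sufficiently large $m$ there exist a set $J\subset\{2,\dots,m\}$ with $|J|\ge m/2$, an integer $T=\Omega(m)$ with $T\le m$, a unit vector $\beta$, a symmetric matrix $H_0$, and a random symmetric matrix $B$ with the following properties. Put*
$$
H=H_0+B,\qquad v_j=e_j\ \ (j\notin J),\qquad v_j=e_1+e_j\ \ (j\in J).
$$

*(a) The diagonal of $B$ and its rows with indices in $J$ are zero.*

*(b) Every realization of $H$ is positive definite and equals $\sum_c w_ccc^T$, where the sum has at most $m^2$ routes and $w_c>0$. The norms of $B$, $H$ and $H^{-1}$ are at most $m^7$.*

*(c) Suppose a deterministic procedure multiplies $B$ by at most $2T$ adaptively chosen real vectors and returns a number $\theta$. Then, for every $j$ and $\delta>0$,*
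$$
\mathbb P\{|\langle v_j,H^{-1}\beta\rangle-\theta|\le\delta\}=O(\sqrt\delta).
$$

The proof is given in the Appendix.

## 4. Construction of the dual function

Let $m$ be large and $1\le\Lambda\le e^{m/10}$. Put
$$
\bar N=\lceil m\Lambda\rceil,\qquad \bar n=3m^2\bar N^3,\qquad P=\bar N^{10}.
$$
Then $P\ge 2m^9$ and $P\ge10^3m^2\bar n$. Fix $J_0\subset J$ with $|J_0|=\lceil3\log_2\bar N\rceil$, which is possible because $\Lambda\le e^{m/10}$.

Let $\mathcal D$ be the set of Boolean vectors with at most two ones outside $J_0$. We create one *basic user* for each nonzero $c\in\mathcal D$. There will be at most $\bar N$ stages, each adding at most $m^2$ further users. Hence the number of users never exceeds $\bar n$.

We work with functions
$$
F(\lambda)=\sum_kf_k(\langle c_k,\lambda\rangle),\qquad\lambda\in\mathbb R^m,
$$
where each $f_k$ has a Lipschitz derivative. Inequalities for $f_k''$ are understood almost everywhere.

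A pair $(F,y)$ has *type* $(\kappa,r)$ if $\nabla F(y)=0$ and there are numbers $\kappa_k\in[0,P^6\kappa]$, equal to $\kappa$ for basic users, such that
$$
f_k''(p)\ge\kappa_k\ \text{ for all }p,\qquad f_k''(p)\le3\kappa_k\ \text{ for }|p-\langle c_k,y\rangle|\le r. \tag{3}
$$

### 4.1. One stage

A stage replaces $F$, near a point $z$ close to $y$, by a much flatter function whose Hessian is close to $\alpha H$ for a small $\alpha$. The difficulty is that a change of $f_k$ is felt in a whole slab. By probing different slabs, a method could learn more about $B$ than its products with vectors.

We therefore add a random trigonometric polynomial $\Phi$ with more coefficients than the method can measure. The changes in the slabs then involve $B$ only through $\alpha B-\nabla^2\Phi(z)$.

Given $\kappa$ and $r$, define the lengths and curvatures
$$
\ell=rP^{-9},\quad \rho=rP^{-17},\quad \sigma=rP^{-20},\quad r'=rP^{-22},
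$$
$$
\nu=\kappa P^{-3},\quad\alpha=\kappa P^{-5},\quad\kappa'=\kappa P^{-10}.
$$
A stage uses three independent random objects.

1. A point $z=y+\pi\ell\upsilon$, where $\upsilon$ is uniform in $[-1,1]^m$.
2. A matrix $B$ from Lemma 1.
3. The function
$$
\Phi(\lambda)=\nu\ell^2\,\mathrm{Re}\sum_{c\in\mathcal D}\eta_c\,e^{\mathrm i\langle c,\lambda\rangle/\ell}, \tag{4}
$$
where the real and imaginary parts of the $\eta_c$ are independent standard Gaussian variables.

**Lemma 2.** *From $F,y,z,B,\Phi$ one can construct a function $G$, and a representation of $F'=F+\Phi+G$ with at most $m^2$ new users, such that the following hold.*

*(a) $G$ depends on $B$ and $\Phi$ only through $\nabla\Phi(z)$ and $\alpha B-\nabla^2\Phi(z)$.*

*(b) $G$ vanishes near every point $q$ that satisfies*
$$
|\langle v_j,q-y\rangle|>r\ \text{ for all }j,\qquad|\langle c_k,q-z\rangle|>\ell/P\ \text{ for all users }k\text{ of }F. \tag{5}
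$$

*(c) The new users have strictly convex quadratic $f_k$, and the sum of $f_k''c_kc_k^T$ over these users is $\alpha H$. The functions of the old nonbasic users change only on bounded intervals.*

*(d) Suppose $(F,y)$ has type $(\kappa,r)$ and all $|\eta_c|\le P$. Then $F'$ has a unique minimizer $y'$, the pair $(F',y')$ has type $(\kappa',r')$, and*
$$
\|y'-z-\sigma H^{-1}\beta\|\le r'. \tag{6}
$$
*For each old user, $\sup f_k''$ increases by at most $\kappa_k$. For old nonbasic users, the new value of $\kappa_k$ is zero.*

The proof is given in the Appendix.

### 4.2. The sequence of stages

Put
$$
F_0(\lambda)=\frac12\sum_{c\in\mathcal D}\langle c,\lambda-y_0\rangle^2,\qquad y_0=(1,\dots,1),\qquad\kappa^{(s)}=P^{-10s},\qquad r_s=\tfrac14P^{-22s}.
$$
For $s=1,\dots,K$, apply a stage with parameters $(\kappa^{(s-1)},r_{s-1})$ and fresh random objects. This gives $F_s=F_{s-1}+\Phi_s+G_s$. Let $y_s$ be the minimizer of $F_s$. If some coefficient $\eta_c$ drawn so far exceeds $P$ in modulus, put $y_s=z_s$ instead.

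Let $\mathcal G$ be the event that all coefficients of all stages have modulus at most $P$. For $K\le\bar N$ its probability is at least $1-\bar N\bar ne^{-P^2/2}=1-o(1)$. On $\mathcal G$, Lemma 2 shows that $(F_s,y_s)$ has type $(\kappa^{(s)},r_s)$ and $\|y_s-y_{s-1}\|_\infty\le r_{s-1}$. A new user starts with $f_k''=\kappa_k\le\alpha P\le1$. Consequently,
$$
y_K\in[1/2,3/2]^m,\qquad0\le f_k''\le3\ \text{ for all users of }F_K. \tag{7}
$$
The distribution of $F_K$ does not depend on the method.

## 5. Lower complexity bound

We first state the key lemma, which says that each stage costs $T$ rounds.

**Lemma 3.** *Let $KT\le\bar N$. Suppose a deterministic procedure chooses $KT$ points of $\mathbb R^m$ one after another, using the values and gradients of $F_K$ at the previous points. Then, with probability $1-o(1)$ uniformly over procedures, $\mathcal G$ holds and every chosen point is at distance greater than $r_K$ from $y_K$.*

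The proof is given in the Appendix. We can now state the main result.

**Theorem 1.** *There are absolute constants $a_0,a_1,m_0>0$ with the following property. Let $m\ge m_0$, and let $\Lambda=\ln(MR/\varepsilon)$ satisfy $a_1\ln m\le\Lambda\le e^{m/10}$. For every method from Section 2.1, possibly randomized, that makes*
$$
N\le a_0\,\frac{m\Lambda}{\ln(m\Lambda)}
$$
*rounds, there is a problem in $\mathcal P(m,M,R)$ with $O(m^5\Lambda^3)$ users on which it succeeds with probability less than $1/2$.*

**Proof.** Take $K=\lfloor\Lambda/(112\ln P)\rfloor$. For large $a_1$ we have $K\ge1$, and for small $a_0$ we have $N<KT\le\bar N$.

Put $\bar x=6me^{\Lambda/2}$ and $b=\bar n\bar x(1,\dots,1)$. A change of the units of price and rate preserves $\Lambda$. We may therefore assume that
$$
R=2\sqrt m,\qquad M=\|b\|,\qquad\varepsilon=MRe^{-\Lambda}=12m^2\bar ne^{-\Lambda/2}\le Pe^{-\Lambda/2}.
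$$

*The network.* Suppose $\mathcal G$ holds. Put $\lambda^*=y_K$ and $p_k^*=\langle c_k,\lambda^*\rangle$. Subtract $f_k'(p_k^*)p$ from each $f_k(p)$. This does not change $F_K$, because $\nabla F_K(\lambda^*)=0$.

For $\lambda$ in the set (1), both $\langle c_k,\lambda\rangle$ and $p_k^*$ lie in $[0,2me^{\Lambda/2}]$. By (7), $|f_k'(\langle c_k,\lambda\rangle)|\le\bar x$.

Put $x_k^*=\bar x$ for all users except the $m$ basic users with one-link routes. For these, choose $x_k^*\ge\bar x$ so that $Cx^*=b$. Define
$$
u_k(x)=\min_{p\in\mathbb R}\{f_k(p)+p(x-x_k^*)\}.
$$
Each $f_k$ is convex, grows quadratically, and has $f_k''\le3$. Hence $u_k$ is finite and $\frac13$-strongly concave.

By conjugacy, the maximum of $u_k(x)-px$ over $\mathbb R$ equals $f_k(p)-px_k^*$ and is attained at $x_k^*-f_k'(p)$. This rate is nonnegative for prices in (1). Therefore, on the set (1),
$$
\varphi=F_K,\qquad Cx(\lambda)=b-\nabla F_K(\lambda).
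$$
In particular, $\lambda^*$ and $x^*$ are optimal, and $\|\lambda^*\|\le R$ by (7). For all $\lambda\ge0$ we have $0\le x_k(\lambda)\le x_k(0)\le2x_k^*$, so $\|\nabla\varphi(\lambda)\|\le M$. Thus the problem belongs to $\mathcal P(m,M,R)$.

*Success requires accurate prices.* If the method returns weights, put $\hat\lambda=\sum_t\xi_t\lambda^t$. Let $\alpha$ and $H$ be those of the last stage. We claim that either kind of success implies
$$
\tfrac\alpha2\langle H(\hat\lambda-\lambda^*),\hat\lambda-\lambda^*\rangle\le2\varepsilon. \tag{8}
$$
For the first kind, $\varphi(\hat\lambda)-\varphi(\lambda^*)$ is the sum of the nonnegative terms $f_k(\langle c_k,\hat\lambda\rangle)-f_k(p_k^*)$. By Lemma 2(c), the users added at the last stage contribute exactly the left side of (8).

For the second kind, (2) gives
$$
2\varepsilon\ge U(x^*)-U(\hat x)+\langle\lambda^*,C\hat x-b\rangle=\sum_k\big[u_k(x_k^*)-p_k^*x_k^*-u_k(\hat x_k)+p_k^*\hat x_k\big].
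$$
Again all terms are nonnegative. For a user added at the last stage, the term is $(\hat x_k-x_k^*)^2/(2f_k'')$, and $\hat x_k-x_k^*=-f_k''\langle c_k,\hat\lambda-\lambda^*\rangle$. This proves (8).

Since $\alpha H\succeq(\alpha/P)I\succeq P^{-10K}I$ and $e^{\Lambda/2}\ge P^{56K}$, inequality (8) gives
$$
\|\hat\lambda-\lambda^*\|^2\le4P^{1-46K}<r_K^2.
$$

*Averaging.* Fix the seed of the method. Extend its rules arbitrarily to answers that no network produces, and regard $\hat\lambda$ as one more query. By Lemma 3, its probability of success given $\mathcal G$ is $o(1)$. Averaging over the seed yields a fixed network on which the probability of success is less than $1/2$. ∎

**Remark 1.** The bound $\bar n$ and the strong concavity constant $\mu$ are the same for all networks in the proof, so the method may know them. For the constant $L=nm^2/\mu$ of [2], these networks have $LR^2/\varepsilon=(nm/\bar n)e^{\Lambda/2}$. Thus $\ln(LR^2/\varepsilon)$ is of order $\Lambda$, and the lower bound can also be written in the parameters of the fast gradient method.

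**Remark 2.** If $2^m-1$ users are allowed, the theorem holds for a routing matrix known to the method. Merge users with equal routes, and give each unused route a user with utility $-x^2$. The answers do not change, and $C$ becomes the matrix of all routes.

## 6. Conclusion

In the range of Theorem 1, the number of rounds needed by a method that observes only loads lies between $\Omega(m\Lambda/\ln(m\Lambda))$ and $O(m\Lambda)$. If $\Lambda$ is polynomial in $m$, the two bounds differ by a factor $O(\ln m)$. We do not know whether this factor can be removed.

Some restrictions of the proof should be noted. The price bound (1) keeps all demands nonnegative, and unbounded prices are not covered. The hard networks use long routes, and their utilities need not be differentiable. For a known routing matrix of polynomial size we prove nothing. Finally, the theorem does not concern methods that see individual rates, such as the two stochastic methods of [2], or methods that see second derivatives of $\varphi$.

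## APPENDIX

### Auxiliary results

**Proposition 2** (see [13] and [14, Theorem 1.2]). *For any finite family of vectors $y_i$ with $\|y_i\|\le1$, there are signs such that $\|\sum_i\pm y_i\|_\infty\le36$.*

As in [15], it follows that for any vectors $y_i$ and reals $t_i$ there are integers $n_i$ with
$$
\Big\|\sum_i(n_i-t_i)y_i\Big\|_\infty\le36\max_i\|y_i\|. \tag{A.1}
$$
Indeed, for dyadic $t_i$ remove the binary digits starting from the last. At digit $l$, add $\pm2^{-l}$ to the numbers in which this digit is 1, with signs from Proposition 2. The general case follows by a limit.

**Proof of Proposition 1.** Apply the centre of gravity method on $Z=\{\lambda\ge0:\|\lambda\|\le2R\}$ with cuts $g_t=\nabla\varphi(\lambda^t)$. If $g_t=0$, the problem is solved. Each cut leaves at most a fraction $1-1/e$ of the volume.

Put $\theta=\varepsilon/(4MR)$. After $O(m\Lambda)$ cuts, every set $\lambda+\theta(Z-\lambda)$ with $\lambda\in Z$ has lost a point. Hence $\min_t\langle g_t,\lambda^t-\lambda\rangle\le\varepsilon$. By the minimax theorem there are weights with $\sum_t\xi_t\langle g_t,\lambda^t-\lambda\rangle\le\varepsilon$ for all $\lambda\in Z$.

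Since $U(x(\lambda^t))=\varphi(\lambda^t)-\langle g_t,\lambda^t\rangle$, concavity gives
$$
U(x^*)-U(\hat x)+2R\|[C\hat x-b]_+\|\le\varepsilon.
$$
Together with $U(x^*)-U(\hat x)\ge-R\|[C\hat x-b]_+\|$, this gives (2). ∎

Denote by $\mathcal W(p)$ the law of $XX^T$, where $X$ is a $p\times p$ matrix with independent standard Gaussian entries. Below, $d$ is a large power of two. The conditioning argument in the next lemma is that of [10].

**Lemma 4.** *Suppose a deterministic procedure multiplies $V_0\sim\mathcal W(d)$ by $d/2$ adaptively chosen vectors and returns $\theta$. Then $\mathbb P\{|(V_0^{-1})_{i1}-\theta|\le\delta\}=O(\sqrt\delta)$ for every $i$.*

**Proof.** By the Bartlett decomposition, a matrix $V\sim\mathcal W(p)$ has the form
$$
V=\begin{pmatrix}\varrho^2&\varrho\zeta^T\\ \varrho\zeta&\zeta\zeta^T+V'\end{pmatrix},
$$
where $\varrho^2\sim\chi^2_p$, $\zeta\sim N(0,I_{p-1})$ and $V'\sim\mathcal W(p-1)$ are independent. For $g=(g_1,\bar g)$ put $g'=\bar g-g_1\zeta/\varrho$, and define $h'$ from $h$ in the same way. Then
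$$
g^TV^{-1}h=g_1h_1/\varrho^2+g'^TV'^{-1}h'. \tag{A.2}
$$
By rotation invariance, the current query can be taken to be $e_1$. It reveals $\varrho$ and $\zeta$, and every later product with $V$ reduces to a product with $V'$. After $d/2$ such steps,
$$
(V_0^{-1})_{i1}=\theta_0+g^TV^{-1}h,
$$
where $\theta_0,g,h$ are determined by the answers, and $V\sim\mathcal W(d/2)$ is independent of the answers.

We show that $g$ and $h$ are not too short. For $Y\sim N(a,s^2I_k)$ with $k>4$, integrating the Laplace transform of $\|Y\|^2$ gives
$$
\mathbb E\|Y\|^{-2}=\int_0^{1/(2s^2)}(1-2s^2u)^{k/2-2}e^{-u\|a\|^2}\,du\le\frac1{\|a\|^2+(k-4)s^2}.
$$
Apply this to $g'$ given $\varrho$. The resulting bound is concave in $\varrho^2$, so by Jensen's inequality one step satisfies
$$
\mathbb E\|g'\|^{-2}\le\frac1{\|\bar g\|^2+g_1^2(p-5)/p}\le\frac p{p-5}\|g\|^{-2}.
$$
The initial vectors have length 1, and $\prod_{d/2<p\le d}p/(p-5)=O(1)$. Hence the final vectors satisfy $\mathbb E\|g\|^{-2}=O(1)$ and $\mathbb E\|h\|^{-2}=O(1)$.

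Now fix the answers. Rotate so that $g=\|g\|(0,\dots,0,\sin\phi,\cos\phi)$ and $h=\|h\|(0,\dots,0,1)$. Applying (A.2) down to $p=2$ gives
$$
g^TV^{-1}h=\|g\|\|h\|\,\frac{\cos(\phi+\psi)}{\cos\psi}\cdot\frac1{V'},\qquad\psi=\arctan(\zeta/\varrho).
$$
Here $\psi$ has density $\frac12\cos\psi$ on $(-\pi/2,\pi/2)$, and $V'\sim\chi_1^2$ is independent of $\psi$. The density of $1/V'$ is less than $1/2$. Given the answers and $\psi$, the required probability is therefore at most
$$
\min\Big\{1,\frac{\delta}{\|g\|\|h\||\cos(\phi+\psi)|}\Big\}\le\Big(\frac{\delta}{\|g\|\|h\||\cos(\phi+\psi)|}\Big)^{1/2}.
$$
The function $|\cos|^{-1/2}$ is integrable over a period. Averaging over $\psi$, and then over the answers by Hölder's inequality, completes the proof. ∎

The next lemma writes a Wishart matrix in terms of vectors with only $O(d)$ binary digits in total.

**Lemma 5.** *There are positive integers $k_1,\dots,k_d$ with $\sum_ik_i=O(d)$ and $2^{k_i}=O(d)$ for which the following holds. Let $A=V_0/d$, where $V_0\sim\mathcal W(d)$. With probability at least $1/2$, we have $\|A\|\le9$, $\|A^{-1}\|=O(d^4)$, and*
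$$
A=\sum_tw_ttt^T,\qquad w_t\ge0,\qquad\sum_tw_t=O(d^3),
$$
*where $t$ ranges over the nonzero vectors in $[-1,1]^d$ with $t_i\in2^{-k_i}\mathbb Z$.*

**Proof.** Write $A=WW^T$, where $W$ has independent $N(0,1/d)$ entries. Split the indices into consecutive blocks $I_1,I_2,\dots$ of sizes $d/2,d/4,\dots,1,1$. For $i\in I_j$, let $\xi_i$ be the shortest vector such that $W\xi_i$ agrees with $e_i$ on $I_1\cup\dots\cup I_j$.

The number $1/\|\xi_i\|$ is the distance from row $i$ of $W$ to the span of the other rows in these blocks. Thus $d/\|\xi_i\|^2\sim\chi^2_{p_j}$, where the integers $p_j$ are distinct and $p_j\ge|I_j|\ge2^{-j}d$. Choose a constant $\delta>0$ with $\sum_{p\ge1}p(e\delta)^{p/2}\le0.1$. Since $\mathbb P\{\chi_p^2\le\delta p\}\le(e\delta)^{p/2}$, with probability at least $0.9$ we have
$$
\|\xi_i\|\le2^{j/2}/\sqrt\delta\qquad\text{for all }j\text{ and }i\in I_j.
$$
Each column of $W^{-1}$ has squared norm distributed as $d/\chi_1^2$. By a union bound, $\|A^{-1}\|\le100d^4$ with probability at least $0.9$. Also, $\|W\|\le3$ with probability at least $1-e^{-d/2}$ [18]. Assume all three events.

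Put $E=36\sqrt{10/\delta}\sum_{j\ge1}2^{-j/2}$. Let $\mathcal Z$ be the finite set of vectors $z$ with $\|z\|_\infty\le217E$ and $z_i\in2^{-j}\mathbb Z$ for $i\in I_j$. We claim that $A$ lies in the cone generated by the matrices $zz^T$, $z\in\mathcal Z$.

Otherwise there is a symmetric $Y$ with $z^TYz\ge0$ on $\mathcal Z$ and $\operatorname{tr}(YA)<0$. Write $W^TYW=\sum_l\gamma_lo_lo_l^T$, where the $o_l$ are the columns of an orthogonal matrix $O$. Then $\sum_l\gamma_l<0$. By Proposition 2, the signs in
$$
\xi=2E\sum_{l:\,\gamma_l<0}\pm o_l
$$
can be chosen so that $\|W\xi\|_\infty\le216E$.

For $j=1,2,\dots$ in turn, put $t_i=2^j(W\xi)_i$ for $i\in I_j$ and add $\sum_{i\in I_j}(n_i-t_i)2^{-j}\xi_i$ to $\xi$. The integers $n_i$ are given by (A.1) for the vectors $2^{-j}(W\xi_i,O^T\xi_i)\in\mathbb R^{2d}$, whose norms are at most $\sqrt{10/\delta}\,2^{-j/2}$. Step $j$ puts block $j$ of $W\xi$ on its grid and preserves the earlier blocks. In total, each coordinate of $W\xi$ and of $O^T\xi$ changes by at most $E$.

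At the end, $z=W\xi\in\mathcal Z$. Moreover, $|\langle o_l,\xi\rangle|\ge E$ if $\gamma_l<0$, and $|\langle o_l,\xi\rangle|\le E$ otherwise. Hence $z^TYz\le E^2\sum_l\gamma_l<0$, a contradiction.

Finally, take an integer $k_0$ with $2^{k_0}\ge217E$. Put $t=2^{-k_0}z$ and $k_i=j+k_0$ for $i\in I_j$. The bound on $\sum_tw_t$ follows by taking traces, since $\|t\|=\Omega(1/d)$ for $t\ne0$. ∎

### Proof of Lemma 1

*The links.* For each pair $g=(i,l)$ with $1\le i\le d$ and $0\le l\le k_i$, take a group of four links. This uses $O(d)$ links. Let $d$ be the largest power of two for which at most $m/2$ links are used, so that $d=\Omega(m)$. Number these links first, let $J$ be the set of the remaining links, and put $T=d/8$.

Let $\mathbf 1_g$ be the indicator of group $g$, and put $\mathbf 1=\sum_g\mathbf 1_g$. Let $s_g$ equal $(1,1,-1,-1)$ on group $g$ and zero elsewhere. Denote by $I_g$ and $I_J$ the coordinate projections, and put
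$$
\Pi_g=I_g-\tfrac14s_gs_g^T,\qquad\Delta_{il}=s_{il}-2s_{i,l+1}.
$$
Let $S_0$, $E_0$ and $S$ be the $m\times d$ matrices whose $i$th columns are $s_{i0}$, $\mathbf 1_{i0}$ and $\sum_l2^{-l}s_{il}$, respectively. Then $S_0^TS=4I$.

Let $\mathcal R$ consist of $\mathbf 1$ and of all routes $c$ that are supported on at most two groups and satisfy $S^Tc=0$. Then $|\mathcal R|=O(d^2)$, and $S^T\mathbf 1=0$ as well.

*Encoding a digit.* For $a\in\{-2,\dots,2\}$, choose a Boolean vector $c$ on group $g$ uniformly subject to $\langle s_g,c\rangle=a$. After its last two entries are complemented, it is the indicator of a uniform subset of size $2+a$. Hence
$$
\mathbb Ec=\tfrac12\mathbf 1_g+\tfrac a4s_g,\qquad\operatorname{Cov}c=\tfrac{4-a^2}{12}\Pi_g. \tag{A.3}
$$
Encoding the digit 0 gives routes in $\mathcal R$ with second moment $\frac14\mathbf 1_g\mathbf 1_g^T+\frac13\Pi_g$. Encoding the digits $\pm(1,-2)$, with a random sign, on $g=(i,l)$ and $g'=(i,l+1)$ gives routes in $\mathcal R$ with second moment
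$$
\tfrac14(\mathbf 1_g+\mathbf 1_{g'})(\mathbf 1_g+\mathbf 1_{g'})^T+\tfrac1{16}\Delta_{il}\Delta_{il}^T+\tfrac14\Pi_g.
$$
The vectors $\mathbf 1_g$ and $\mathbf 1_g+\mathbf 1_{g'}$ belong to $\mathcal R$ for any distinct groups $g,g'$. This gives two facts.

- Each $\Pi_g$ and each $\Delta_{il}\Delta_{il}^T$ is a linear combination, with coefficients $O(1)$, of matrices $cc^T$ with $c\in\mathcal R$ supported on the groups involved.
- If $\|A\|\le9$, then $E_0AE_0^T$ is a linear combination of the $cc^T$, $c\in\mathcal R$, with coefficients $O(d)$.

*Encoding a vector.* Let $t$ be as in Lemma 5. Put $t_{i0}=\pm t_i$, with one random sign common to all $i$. For $l=0,\dots,k_i$, round $t_{il}$ without bias to an adjacent integer $a_{il}$, using fresh randomness, and put
$$
\delta_{il}=a_{il}-t_{il},\qquad t_{i,l+1}=-2\delta_{il}.
$$
Then $|a_{il}|\le2$. Also $t_{il}\in2^{l-k_i}\mathbb Z$, so $\delta_{ik_i}=0$, and
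$$
\sum_la_{il}s_{il}=t_{i0}s_{i0}+\sum_{l<k_i}\delta_{il}\Delta_{il}.
$$
Encode all the digits independently, obtaining a Boolean vector $c$. Each $\delta_{il}$ has conditional mean zero given the earlier choices. By (A.3),
$$
\mathbb Ecc^T=\tfrac1{16}S_0tt^TS_0^T+\tfrac14\mathbf 1\mathbf 1^T+\tfrac1{16}\sum_{i,\,l<k_i}\mathbb E\delta_{il}^2\,\Delta_{il}\Delta_{il}^T+\sum_g\frac{4-\mathbb Ea_g^2}{12}\Pi_g. \tag{A.4}
$$

*The matrices.* Draw $A$ conditionally on the event of Lemma 5, and put
$$
B=S_0AS_0^T-E_0AE_0^T,\qquad H_0=I_J+d^4\sum_{c\in\mathcal R}cc^T,\qquad\beta=\tfrac12S_0e_1.
$$
Property (a) is immediate.

Multiply (A.4) by $16w_t$ and sum over $t$. This writes $B$ as a nonnegative combination of matrices $cc^T$ with Boolean $c$, plus a combination over $\mathcal R$ with coefficients $O(d^3)$. Adding $H_0$ makes all coefficients nonnegative. By Carathéodory's theorem, $m^2$ routes suffice. Clearly, $\|B\|$ and $\|H\|$ are $O(d^6)$.

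We also have
$$
H=S_0AS_0^T+I_J+\sum_{c\in\mathcal R}\gamma_ccc^T,\qquad\gamma_c\ge1. \tag{A.5}
$$
Suppose $y^THy\le1$. Then $\|I_Jy\|\le1$, $\|S_0^Ty\|=O(d^2)$, and $|\langle c,y\rangle|\le1$ on $\mathcal R$. By the first fact above, $\|\Pi_gy\|$ and $|\langle\Delta_{il},y\rangle|$ are $O(1)$. Induction on $l$ gives $|\langle s_{il},y\rangle|=O(d^2)$. Hence $\|y\|^2=O(d^5)$, which completes the proof of (b).

By (A.5), $HS=4S_0A$, so $H^{-1}\beta=\frac18SA^{-1}e_1$. Thus, for each $j$, there is a group $(i,l)$ such that
$$
\langle v_j,H^{-1}\beta\rangle=\pm2^{-l-3}d\,(V_0^{-1})_{i1},\qquad2^{-l}d=\Omega(1).
$$
A product with $B$ takes two products with $V_0$, and $4T=d/2$. Property (c) follows from Lemma 4, since the conditioning at most doubles probabilities. ∎

### Proof of Lemma 2

Let $g$ be a function on $[-\rho_1,\rho_1]$ with a Lipschitz derivative and $g(0)=0$, and let $\rho_2\ge2\rho_1$. Its *cut-off at $\rho_2$* is the $C^1$ extension that is cubic on each of the intervals $\rho_1\le\pm t\le\rho_2$ and zero beyond them. By the Hermite interpolation formula, the cubic pieces satisfy
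$$
|g''|\le\frac{20}{\rho_2}\max_{|t|\le\rho_1}|g'(t)|. \tag{A.6}
$$

*The construction.* For user $k$, we use the variable $t=\langle c_k,\lambda-z\rangle$ and regard $f_k$ as a function of $t$. Write $\Phi=\sum_k\phi_k(t)$ as a sum over basic users, attaching the constant term to one of them.

Define $\gamma_j$ and $\tau_k$ by
$$
\sum_j\gamma_jv_j=-\nabla F(z)-\nabla\Phi(z)-\alpha\sigma\beta,\qquad\sum_k\tau_kc_kc_k^T=D:=\alpha H-\nabla^2\Phi(z).
$$
In the second sum, the basic user with route $e_i+e_j$ has coefficient $D_{ij}$, and the one with route $e_i$ has coefficient $D_{ii}-\sum_{j\ne i}D_{ij}$. All other $\tau_k$ are zero.

The function $G$ is the sum of two kinds of terms.

1. For each $j$, take the function $\gamma_jp$ on $|p|\le r/2$, cut it off at $r$, and evaluate it at $p=\langle v_j,\lambda-y\rangle$. Assign this term to the basic user with route $v_j$.
2. For each user $k$, define $g_k$ on $|t|\le\rho$ by $g_k(0)=g_k'(0)=0$ and
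$$
g_k''=-f_k''+2\kappa'+\tau_k\ \text{ for basic users},\qquad g_k''=-f_k''\ \text{ for the others}.
$$
Cut $g_k$ off at $\ell/P$ and assign it to user $k$.

Properties (a) and (b) follow from this definition.

To represent $F'$, add to each $f_k$ the terms assigned to user $k$. For a basic user, also add
$$
\phi_k(t)-\tfrac12\big(\tau_k+\phi_k''(0)\big)t^2.
$$
The subtracted quadratics sum to $\frac\alpha2\langle H(\lambda-z),\lambda-z\rangle$. Restore this sum by new users with functions $\frac12\alpha w_ct^2$, using Lemma 1(b). This proves (c).

*The curvatures.* Assume the hypotheses of (d). We have $|\langle c_k,z-y\rangle|\le\pi m\ell$ and $\pi m\ell+\rho\le r/2$. Hence the upper bound in (3) holds for $|t|\le\rho$, and the terms of the first kind are linear there. Further,
$$
\|\nabla F(z)\|_\infty\le3\pi m\bar nP^6\kappa\ell,\qquad|\phi_k'|\le\nu\ell P,\qquad|\phi_k''|\le\nu P,\qquad|\phi_k'''|\le\nu P/\ell.
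$$
It follows that $|\gamma_j|\le P^8\kappa\ell$ and $|\tau_k|\le2m\bar n\nu P\le\kappa/P$. In particular, $|g_k'|\le4\kappa_k\rho$ for $|t|\le\rho$.

For $|t|>\rho$, inequality (A.6) shows that the second derivative of a basic user changes by at most
$$
20\kappa/P+80\kappa P^{-7}+2\nu P+\kappa/P\le\kappa/2.
$$
For any other old user it changes by at most $80\kappa_kP^{-7}\le\kappa_k/2$.

For $|t|\le\rho$, the new second derivative of an old nonbasic user is zero. For a basic user it equals $2\kappa'+\phi_k''(t)-\phi_k''(0)$. This lies in $[\kappa',3\kappa']$, because $\nu P\rho/\ell=\kappa'$.

Thus all terms of $F'$ are convex, and $F'$ is strongly convex. As the new values of $\kappa_k$, take $\kappa'$ for basic users, $0$ for the other old users, and $\alpha w_c\le\alpha P=P^6\kappa'$ for new users.

*The minimizer.* By construction, $\nabla F'(z)=-\alpha\sigma\beta$. On the ball $\|\lambda-z\|\le\rho/m$, all users have $|t|\le\rho$, so
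$$
\alpha H\preceq\nabla^2F'\preceq\alpha H+P\kappa'I.
$$
The point $y^\circ=z+\sigma H^{-1}\beta$ satisfies $\|y^\circ-z\|\le\sigma P=\rho/P^2$. Hence $\|\nabla F'(y^\circ)\|\le P^2\kappa'\sigma$.

Along any ray from $y^\circ$, the directional derivative of $F'$ grows at rate at least $\alpha/P$ inside the ball. It is therefore positive beyond the distance $P^3\kappa'\sigma/\alpha=r'$. This proves (6).

Finally, the interval of radius $r'$ around $\langle c_k,y'\rangle$ corresponds to $|t|\le r'+m(\sigma P+r')\le\rho$. So (3) holds for $(F',y')$. ∎

### Proof of Lemma 3

The functions $\Phi_1,\dots,\Phi_K$ do not depend on the other random objects. Put
$$
\tilde F_s=F_s+\sum_{s'>s}\Phi_{s'},\qquad\text{so that}\qquad\tilde F_s=\tilde F_{s-1}+G_s,\quad\tilde F_K=F_K.
$$
Let $Q_s$ be the first $sT$ points that the procedure chooses when it is run on $\tilde F_s$. Let $\mathcal E_s$ be the event that
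$$
|\langle v_j,q-y_s\rangle|>r_s\qquad\text{for all }j\text{ and all }q\in Q_s.
$$
The event $\mathcal E_0$ always holds, and $\mathcal G\cap\mathcal E_K$ implies the assertion, since $v_1=e_1$. It suffices to prove that
$$
\mathbb P\big((\mathcal G\cap\mathcal E_{s-1})\setminus\mathcal E_s\big)=o(1/\bar N). \tag{A.7}
$$
From now on, symbols without a stage index refer to stage $s$.

*Conditioning.* Fix all random objects of the earlier stages and the functions $\Phi_{s'}$ with $s'>s$. The first $(s-1)T$ answers on $\tilde F_{s-1}$ are then adaptively chosen linear measurements of the Gaussian vector $\eta$ in (4). Condition on these answers. This fixes $Q=Q_{s-1}$, and we may assume that $\mathcal E_{s-1}$ holds.

Let $\mathcal N$ be the real subspace of coefficient vectors for which the function (4) vanishes on $Q$ together with its gradient. Conditionally, $\eta$ is a fixed vector plus a standard Gaussian vector in $\mathcal N$. The objects $z$, $B$, $\eta$ are still independent, and $z$ and $B$ have their original laws.

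*Two properties of $z$.* For each route $c$, the variable $\langle c,z\rangle$ has density at most $1/(2\pi\ell)$. So the second condition in (5) holds for all $q\in Q$, except with probability $\bar n\bar N/P=o(1/\bar N)$.

Next, consider the complex polynomials
$$
\chi(\lambda)=\sum_{\omega\in\{0,1\}^{J_0}}\hat\chi_\omega e^{\mathrm i\langle\omega,\lambda\rangle/\ell}.
$$
Requiring $\chi=0$ and $\nabla\chi=0$ on $Q$ defines a subspace of coefficient vectors of codimension at most $(|J_0|+1)\bar N$. Let $\Pi$ be the orthogonal projection onto it.

The vector $a=(e^{-\mathrm i\langle\omega,z\rangle/\ell})_\omega$ satisfies $\|a\|^2=2^{|J_0|}\ge\bar N^3$ and $\mathbb Eaa^*=I$. Hence $\mathbb E\|a-\Pi a\|^2\le(|J_0|+1)\bar N$. By Markov's inequality, $\|\Pi a\|\ge1$ except with probability $2(|J_0|+1)/\bar N^2=o(1/\bar N)$. In that case $\hat\chi=\Pi a/\|\Pi a\|^2$ gives
$$
\chi(z)=1,\qquad\|\hat\chi\|\le1,\qquad\chi=0\text{ and }\nabla\chi=0\text{ on }Q.
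$$

Fix $z$ with both properties. By Lemma 2(b), $G_s$ vanishes near $Q$ for all $\eta$ and $B$. Therefore the run on $\tilde F_s$ begins with the points of $Q$ and with the answers already fixed.

*A shift of the noise.* Let $\mathcal A$ be the event that
$$
|\langle v_j,q-z-\sigma H^{-1}\beta\rangle|\le\sigma/P\qquad\text{for some }j\text{ and some }q\in Q_s.
$$
To estimate its probability, define
$$
\zeta_j(\lambda)=-\mathrm i\ell\big(e^{\mathrm i(\lambda_j-z_j)/\ell}-1\big),\qquad h_B(\lambda)=\tfrac\alpha2\,\mathrm{Re}\big[\chi(\lambda)\,\zeta(\lambda)^TB\,\zeta(\lambda)\big].
$$
By Lemma 1(a), all frequencies in the bracket belong to $\mathcal D$. Thus $h_B$ has the form (4), with a coefficient vector $\eta^B\in\mathcal N$ satisfying
$$
\|\eta^B\|\le\frac{2\alpha}\nu\sum_{i,j}|B_{ij}|\le2m^9P^{-2}\le1/P.
$$
For each $B$, the conditional laws of $\eta$ and $\eta+\eta^B$ are therefore within $1/P$ in total variation. So replacing $\Phi$ by $\Phi+h_B$ throughout stage $s$ changes the probability of $\mathcal A$ by at most $1/P$.

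Since $\zeta(\lambda)=\lambda-z$ to first order, we have $\nabla h_B(z)=0$ and $\nabla^2h_B(z)=\alpha B$. After the replacement, the two quantities in Lemma 2(a) become $\nabla\Phi(z)$ and $-\nabla^2\Phi(z)$. Hence $G_s$ no longer depends on $B$. For fixed $\eta$, the procedure now faces a fixed function plus $h_B$.

On $Q$ the answers are already known. At any other point, the value and the gradient of $h_B$ are determined by $B\zeta(\lambda)$, that is, by two products of $B$ with real vectors. Thus all of $Q_s$ can be computed from $2T$ such products.

Apply Lemma 1(c), with $\delta=1/P$, to each of the at most $m\bar N$ numbers $\langle v_j,q-z\rangle/\sigma$. Undoing the replacement, we obtain
$$
\mathbb P(\mathcal A)\le1/P+O(m\bar N/\sqrt P)=o(1/\bar N).
$$
If $\mathcal G$ holds and $\mathcal A$ does not, then (6) gives
$$
|\langle v_j,q-y_s\rangle|>\sigma/P-\sqrt2\,r_s=(P-\sqrt2)r_s>r_s
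$$
for all $j$ and all $q\in Q_s$. This proves (A.7). ∎
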